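\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\LARGE \bf
NP-Hardness of Linear Time-Invariant Output-Feedback Synthesis for Multivariable Plants over Links Determined by an i.i.d.\ Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider output-feedback control of a deterministic multivariable plant whose inputs pass through a scalar linear link of finite order with independent and identically distributed (i.i.d.) coefficients. Packet losses and bounded random delays are examples. Controllers are linear and time-invariant, have any order, and receive no acknowledgments. For every fixed stable link whose impulse response is random with nonzero mean, we prove that deciding second-moment stabilizability is strongly NP-hard. This holds whether the inputs share one link or use independent copies of it. When lost inputs are replaced by zero, it is NP-hard to tell whether the tolerable loss probability is at least $1-\epsilon$ or at most $\epsilon$, for every fixed $\epsilon\in(0,1/2)$. The associated $H_2$ synthesis problem therefore has no polynomial-time approximation unless P${}={}$NP.
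\end{abstract}

\section{Introduction}

The subject of this paper is dynamic output-feedback control of a deterministic linear plant whose input is sent over a link with random losses or delays. When the behavior of the link is independent and identically distributed (i.i.d.) in time, the closed loop is a system with white parameters \cite{Koning}, also called a system with dynamics determined by an i.i.d.\ process \cite{HH19}.

For this class, Hosoe, Okamoto and Hagiwara \cite{HOH} reduced $H_2$ state-feedback synthesis exactly to linear matrix inequalities (LMIs); see also \cite{HH19,Moussa}. Their motivation was remote control over networks \cite{HosoeNCS}, and they proposed LMI conditions for further control problems as future work. Output feedback is the first such problem that one meets in remote control, since the full state is seldom measured. For deterministic systems, it is convex once the controller may have the order of the plant. It remains tractable over a lossy input link if the controller is told which packets arrived, because estimation then separates from control \cite{Schenato}. The question is what happens when, as in \cite{HOH}, the controller has constant coefficients and does not observe the process.

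This question has a long history. De Koning \cite{Koning} described optimal compensators by coupled nonlinear matrix equations, and equations of this kind were used for links without acknowledgments in \cite{Sinopoli}. Elia \cite{Elia} showed that synthesis over independent fading links is a nonconvex $H_2$ analogue of $\mu$-synthesis. Exact conditions are known under structural assumptions such as triangular decoupling or minimum phase \cite{Xiao,Qi,Li}. To the author's knowledge, the complexity of the problem for general deterministic plants has not been determined.

Hardness is known for bilinear matrix inequalities and several constrained design problems \cite{Toker,Blondel}, and was recently proved for static output feedback \cite{Lofberg,Ahmadi}. If the state matrix may be random, hardness of dynamic output feedback follows directly from the latter. Indeed, multiply the right-hand side of $x_{k+1}=Ax_k+Bu_k$ by an i.i.d.\ fair sign. The plant state is then uncorrelated with the state of any linear controller, so the controller does no better than its static part. This argument does not apply to networked control, where the plant is deterministic and the only randomness may be an occasional lost packet.

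We prove that an occasional lost packet already makes the problem hard. The links that we treat are stable scalar difference equations with i.i.d.\ coefficients. Fix two of them: ${\cal L}_+$, which may be arbitrarily unreliable but has a nonzero mean response, and ${\cal L}_-$, which may be arbitrarily reliable but is not deterministic. We map Boolean formulas to plants so that satisfiable formulas give plants that can be stabilized over ${\cal L}_+$, and unsatisfiable ones give plants that cannot be stabilized even over ${\cal L}_-$ (Theorem~\ref{th:main}). Here, stability is in the second moment, controllers are linear and time-invariant (LTI) of any order, and the numbers of inputs and outputs grow with the formula. Unless P${}={}$NP, every sufficient condition that can be checked in polynomial time thus fails at a loss rate of $1\%$ for some plant that tolerates $99\%$.

The reduction uses the fact that a link injects noise in proportion to the signal that it carries. An unstable mode with two actuators forces the controller to make one of them noisy, which encodes a truth value. An unstable mode with three sensors, each disturbed by a different input, requires one of these inputs to be quiet, which encodes a clause. The main obstacle arises when all inputs share one link, because a controller can then evade such constraints by making its inputs strongly correlated. We remove this freedom by a determinant argument (Theorem~\ref{th:rank}).

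Section~\ref{sc:sys} introduces the plants, the links and the stability notion. Section~\ref{sc:anal} derives necessary conditions for closed-loop stability and a sufficient condition for certain single-input plants. Section~\ref{sc:syn} uses them to prove the hardness of synthesis. Section~\ref{sc:exam} illustrates the effect of sharing a link, and Section~\ref{sc:concl} lists what remains open.

Our notation is as follows. The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm that it induces, $e_l$ for the $l$th coordinate vector, and $E[\cdot]$ for expectation. Inequalities between symmetric matrices refer to definiteness. A rational function of $z$ is called stable if it is analytic on $|z|\geq1$, including $z=\infty$, and $\|\cdot\|_2$ is its $H_2$ norm. Acting on signals, $z^{-1}$ is the unit delay.

\section{Linear Plants over Links Determined by an i.i.d.\ Process}
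\label{sc:sys}

\subsection{System Class}

Consider the plant
\begin{align}
x_{k+1}=Ax_k+Bv_k,\quad y_k=Cx_k \label{eq:plant}
\end{align}
with constant real matrices, input $v_k\in{\bf R}^m$ and transfer matrix $G(z)$. A controller is a system
\begin{align}
\eta_{k+1}=A_{\rm c}\eta_k+B_{\rm c}y_k,\quad
u_k=C_{\rm c}\eta_k+D_{\rm c}y_k \label{eq:ctrl}
\end{align}
of any finite order, with constant real matrices and transfer matrix $\Psi(z)$. The command $u$ reaches the plant through the link
\begin{align}
v_k=\sum_{t=0}^{\tau}h_t(\xi_k)u_{k-t}+\sum_{t=1}^{\tau}g_t(\xi_k)v_{k-t}, \label{eq:link}
\end{align}
where $\tau$ is finite and $h_t$, $g_t$ are real-valued Borel functions.

\begin{assumption}
\label{as:iid}
The process $(\xi_k)$ is i.i.d., and all $h_t(\xi_0)$ and $g_t(\xi_0)$ have finite second moments.
\end{assumption}

We treat two configurations. In the \emph{shared} one, (\ref{eq:link}) acts on the whole vector $u$ with a single process $\xi$. In the \emph{separate} one, each of the $m$ components passes through its own independent copy of (\ref{eq:link}). Standard examples of links are
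\begin{align}
v_k&=\xi_ku_k, \label{eq:zero}\\
v_k&=\xi_ku_k+(1-\xi_k)v_{k-1}, \label{eq:hold}\\
v_k&=u_{k-\xi_k}. \label{eq:delay}
\end{align}
In (\ref{eq:zero}) and (\ref{eq:hold}), $\xi_k\in\{0,1\}$, and $q={\rm Pr}(\xi_k=0)\in(0,1)$ is the loss probability. In (\ref{eq:delay}), $\xi_k$ is a nonconstant delay with values in $\{0,\ldots,\tau\}$.

\subsection{Stability and the Mean Loop}

The closed-loop state $\zeta_k$ consists of $x_k$, $\eta_k$ and the last $\tau$ values of $u$ and $v$.

\begin{definition}
A linear system with i.i.d.\ coefficients and state $\zeta_k$ is called \emph{stable} if there are $c>0$ and $\rho\in(0,1)$ such that $E[\|\zeta_k\|^2]\leq c\rho^k\|\zeta_0\|^2$ for all $k\geq0$ and all deterministic $\zeta_0$.
\end{definition}

This is the second-moment exponential stability used in \cite{HH19,HOH}.

\begin{assumption}
\label{as:stable}
The link (\ref{eq:link}) with $u\equiv0$ is stable.
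\end{assumption}

Every link in this paper is understood to satisfy Assumptions~\ref{as:iid} and \ref{as:stable}.

\begin{definition}
Consider the impulse response of a link that is initially at rest. The link is \emph{transmitting} if some term of this response has nonzero mean. It is \emph{random} if some term has positive variance.
\end{definition}

The links (\ref{eq:zero})--(\ref{eq:delay}) satisfy both assumptions, and are transmitting and random.

Write the vector of coefficients in (\ref{eq:link}) as its mean plus a finite sum of constant vectors multiplied by scalars $\varepsilon_{ik}$. These scalars are functions of $\xi_k$, chosen to have mean zero and variance one and to be uncorrelated in $i$. Then (\ref{eq:link}) becomes
\begin{align}
v=\bar hu+\bar gv+d,\quad
d_k=\sum_i\varepsilon_{ik}\big(h^{(i)}u+g^{(i)}v\big)_k, \label{eq:split}
\end{align}
where $\bar h,\bar g,h^{(i)},g^{(i)}$ are polynomials in $z^{-1}$, and $\bar g,g^{(i)}$ have no constant term. In the separate configuration, $\varepsilon_{ik}$ is a diagonal matrix of independent copies. The deterministic system obtained by regarding $d$ as an external input is called the \emph{mean loop}. Put
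\begin{align}
&W=(1-\bar g)^{-1},\quad H=\bar hW,\notag\\
&F_i=h^{(i)}+g^{(i)}H,\quad N_i=g^{(i)}W,
\end{align}
so that $v=Hu+Wd$ and $h^{(i)}u+g^{(i)}v=F_iu+N_id$. Put also
\begin{align}
&S=(I-H\Psi G)^{-1},\quad U=S\Psi G,\notag\\
&M_i=F_iWU+N_iI. \label{eq:SU}
\end{align}
Then $S=I+HU$. In the mean loop, $u=WUd$ and $v=WSd$, and $M_i$ maps $d$ to $h^{(i)}u+g^{(i)}v$. Both $U$ and $M_i$ are strictly proper, and we write $M_i=\sum_{k\geq1}M_{ik}z^{-k}$.

Let ${\cal P}(X)=X$ in the shared configuration, and let ${\cal P}(X)$ be the diagonal part of $X$ in the separate one. The next lemma is a form of the mean-square small-gain theorem \cite{Lu,Elia,Bamieh}. We include its short proof.

\begin{lemma}
\label{lm:sg}
The closed loop is stable if and only if the mean loop is internally stable and some $\Sigma={\cal P}(\Sigma)>0$ satisfies
\begin{align}
{\cal P}\Big(\sum_i\sum_{k\geq1}M_{ik}\Sigma M_{ik}^T\Big)<\Sigma. \label{eq:sg}
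\end{align}
\end{lemma}

\begin{proof}
The closed loop has the form $\zeta_{k+1}={\bf A}\zeta_k+{\bf B}\sum_i\varepsilon_{ik}{\bf C}_i\zeta_k$, with $M_{ik}={\bf C}_i{\bf A}^{k-1}{\bf B}$. By the Lyapunov criterion of \cite{HH19} in its adjoint form, it is stable if and only if some $X>0$ satisfies
\begin{align}
X>{\bf A}X{\bf A}^T+{\bf B}\,{\cal P}\Big(\sum_i{\bf C}_iX{\bf C}_i^T\Big){\bf B}^T. \label{eq:lyap}
\end{align}
If (\ref{eq:lyap}) holds, then ${\bf A}$ is Schur stable. Take $\Sigma={\cal P}(\sum_i{\bf C}_iX{\bf C}_i^T)+\epsilon I$ with small $\epsilon>0$. Then $X\geq\sum_{k\geq0}{\bf A}^k{\bf B}\Sigma{\bf B}^T({\bf A}^k)^T$, which gives (\ref{eq:sg}). Conversely, if ${\bf A}$ is Schur stable and (\ref{eq:sg}) holds, then $X=\sum_{k\geq0}{\bf A}^k({\bf B}\Sigma{\bf B}^T+\epsilon I)({\bf A}^k)^T$ satisfies (\ref{eq:lyap}) for small $\epsilon>0$.
\end{proof}

Applied to the link alone, this argument shows that $W,H,F_i,N_i$ are stable and that
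\begin{align}
\sum_i\|N_i\|_2^2<1. \label{eq:N}
\end{align}
Since $d_k$ has mean zero, a link is transmitting exactly when $H\not\equiv0$. It is random exactly when $F_i\not\equiv0$ for some $i$. To see this, note that under an impulse $d$ vanishes until the first time at which some $F_iu$ is nonzero, and has positive variance at that time.

\section{Closed-Loop Analysis}
\label{sc:anal}

\subsection{Necessary Conditions for Stability}

For a stable closed loop, take $\Sigma$ from Lemma~\ref{lm:sg} and define
\begin{align}
s_l=\sqrt{\Sigma_{ll}},\quad \sigma_l=\Sigma^{1/2}e_l/s_l,\quad
Y=\Sigma^{-1/2}S\Sigma^{1/2}. \label{eq:sY}
\end{align}
We interpret $s_l$ as the noise level of input $l$. The unit vectors $\sigma_l$ describe the correlations between these noises. Note that
\begin{align}
e_l^TS\Sigma^{1/2}=s_l\sigma_l^TY,\quad Y(\infty)=I. \label{eq:row}
\end{align}
We first bound $Y$ independently of the plant, the controller and their dimensions.

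\begin{theorem}
\label{th:growth}
For every random link there are $c_0\geq1$ and a positive integer $\kappa$ with the following property. In every stable closed loop over this link,
\begin{align}
\|\sigma_l^TY(z)\|\leq c_0(r-1)^{-\kappa}\quad(1<r\leq2,\ |z|\geq r) \label{eq:growth}
\end{align}
for all $l$. In the shared configuration, the same bound holds for $\|Y(z)\|$.
\end{theorem}

\begin{proof}
Fix $i$ with $F_i\not\equiv0$. Let $p$ be any complex unit row vector in the shared configuration, and let $p=\sigma_l^T=e_l^T$ in the separate one. By (\ref{eq:sg}), $\sum_k\|p\Sigma^{-1/2}M_{ik}\Sigma^{1/2}\|^2\leq1$. The Cauchy--Schwarz inequality gives
\begin{align}
\|p\Sigma^{-1/2}M_i(z)\Sigma^{1/2}\|\leq(|z|^2-1)^{-1/2}\leq(|z|-1)^{-1}\notag
\end{align}
for $|z|>1$. By (\ref{eq:N}), $|N_i(z)|$ obeys the same bound. Hence, by (\ref{eq:SU}),
\begin{align}
|F_i(z)W(z)|\,\|p\Sigma^{-1/2}U(z)\Sigma^{1/2}\|\leq2(|z|-1)^{-1}.\notag
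\end{align}
The rational function $F_iW$ is nonzero and depends only on the link. On a sufficiently thin annulus $1<|z|\leq r_0$, its modulus is therefore at least a positive constant times a power of $|z|-1$. Since $H$ is bounded there and $S=I+HU$, we obtain $\|pY(z)\|\leq c_0(|z|-1)^{-\kappa}$ on this annulus, with constants that depend only on the link.

The mean loop is internally stable, so $WU$ is stable. Thus $U=(1-\bar g)WU$ and $Y$ are stable as well. The maximum principle now gives the assertion for $r\leq r_0$. Enlarging $c_0$ covers $r_0<r\leq2$.
\end{proof}

Over a shared link, the controller can make the vectors $\sigma_l$ nearly parallel. The next theorem shows that it cannot do so for a large group of inputs, each of which drives its own unstable pole.

\begin{theorem}
\label{th:rank}
For every random link and $b\in(1,2]$, there is an integer $K\geq4$ as follows. For any distinct $\alpha_1,\ldots,\alpha_K$ of modulus $b$, there is $\delta\in(0,1/2]$, depending only on the link and these points, with the following property. Suppose that a closed loop over the link is stable and that distinct inputs $l_1,\ldots,l_K$ satisfy
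\begin{align}
e_{l_t}^TS(\alpha_t)=0\quad(t=1,\ldots,K). \label{eq:vanish}
\end{align}
Then, for every subspace ${\cal E}\subset{\bf R}^m$ of dimension at most three, some $\sigma_{l_t}$ has distance at least $\delta$ from ${\cal E}$.
\end{theorem}

\begin{proof}
Put $r=(1+b)/2$ and $\Gamma=c_0(r-1)^{-\kappa}\geq1$. Choose $K\geq4$ with $\Gamma^3(r/b)^K\leq1/4$. By Lagrange interpolation, there is $\Lambda\geq1$ such that every polynomial $\chi_0$ in $z^{-1}$ of degree less than $K$ satisfies
\begin{align}
\sup_{|z|\geq r}|\chi_0(z)|\leq\Lambda\max_t|\chi_0(\alpha_t)|.\notag
\end{align}
Put $\delta=1/(4\Lambda\Gamma^3)$. We may assume that $\dim{\cal E}=3$.

In the separate configuration, the $\sigma_{l_t}$ are orthonormal. Their squared distances from ${\cal E}$ sum to at least $K-3$, so one of the distances is at least $1/2$.

In the shared configuration, suppose that all the distances are less than $\delta$. Let the columns of $O\in{\bf R}^{m\times3}$ form an orthonormal basis of ${\cal E}$, and put
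\begin{align}
\chi(z)=\det\big(O^TY(z)O\big).\notag
\end{align}
Then $\chi(\infty)=1$, and $|\chi|\leq\Gamma^3$ on $|z|\geq r$ by Theorem~\ref{th:growth}. By (\ref{eq:row}) and (\ref{eq:vanish}), $\sigma_{l_t}^TY(\alpha_t)=0$. Hence
\begin{align}
\|(\sigma_{l_t}^TO)\,O^TY(\alpha_t)O\|\leq\delta\Gamma,\quad \|\sigma_{l_t}^TO\|\geq1/2.\notag
\end{align}
The smallest singular value of $O^TY(\alpha_t)O$ is thus at most $2\delta\Gamma$, and $|\chi(\alpha_t)|\leq2\delta\Gamma^3$.

Let $\chi_0$ be the polynomial as above that agrees with $\chi$ at all $\alpha_t$. Then $|\chi_0|\leq1/2$ on $|z|\geq r$. The difference $\chi-\chi_0$ has $K$ zeros of modulus $b$. Divide it by the corresponding Blaschke factors of the domain $|z|>r$, each of which has modulus $r/b$ at infinity. The maximum principle gives
\begin{align}
\frac12\leq|\chi(\infty)-\chi_0(\infty)|\leq\Big(\Gamma^3+\frac12\Big)\Big(\frac rb\Big)^K\leq\frac38,\notag
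\end{align}
which is a contradiction.
\end{proof}

\subsection{A Sufficient Condition for Single-Input Plants}

For $r>1$ and $c\in(-1,1)$, let
\begin{align}
D(z;r,c)=1-2rcz^{-1}+r^2z^{-2}.
\end{align}
Its two roots are complex conjugates with modulus $r$ and real part $rc$. The following lemma shows that well-separated poles and zeros close to the unit circle can be handled over any transmitting link. Its proof uses the classical interpolation conditions for internal stability \cite{DFT}.

\begin{lemma}
\label{lm:siso}
For every transmitting link, there are rational numbers $b\in(1,2]$, $c_*$ and $\ell>0$ with $[c_*,c_*+3\ell]\subset(-1,1)$ for which the following holds. For an integer $R\geq2$, put $a=1+(b-1)/R^2$ and
\begin{align}
D_j(z)=D(z;a,c_*+2\ell+j\ell/R)\quad(j=1,\ldots,R). \label{eq:Dj}
\end{align}
Let $c\in[c_*,c_*+\ell]$ and $J\subset\{1,\ldots,R\}$. Then every stabilizable and detectable realization of
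\begin{align}
G(z)=\frac{z^{-1}}{D(z;b,c)}\cdot\frac{\prod_{j\notin J}D_j(z)}{\prod_{j\in J}D_j(z)} \label{eq:siso}
\end{align}
is stabilized over the link by some controller (\ref{eq:ctrl}).
\end{lemma}

\begin{proof}
Since $H\not\equiv0$, we can choose the interval so that $H$ has no zero on the two arcs of the unit circle whose real parts lie in it. There are then $b_0\in(1,2]$ and $h_*>0$ such that $|H(z)|\geq h_*$ whenever $1\leq|z|\leq b_0$ and $z/|z|$ lies on these arcs. Let $\theta>0$ be the smaller of $\ell$ and the distance between the two arcs. We shall take $b\leq b_0$.

Let $z_1,\ldots,z_{2R+2}$ be the roots of $D(z;b,c)$ and of all $D_j$. The directions $z_t/|z_t|$ of any two of them are at least $\theta/R$ apart. They are at least $\theta$ apart if one of the two has modulus $b$. Define
\begin{align}
\psi_t(z)=\frac{|z_t|^2-1}{\bar z_tz-1}.\notag
\end{align}
This function is stable and strictly proper, with $\psi_t(z_t)=1$ and $\|\psi_t\|_2^2=|z_t|^2-1$. The number $|\bar z_tz_{t'}-1|$ is at least the distance between the directions of $z_t$ and $z_{t'}$. Since $a^2-1\leq(b^2-1)/R^2$, for each $t'$ we have
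\begin{align}
\sum_{t\neq t'}|\psi_t(z_{t'})|&\leq\frac{2(b^2-1)}{\theta}+\frac{2R^2(a^2-1)}{\theta}\notag\\
&\leq4(b^2-1)/\theta.\notag
\end{align}
Take $b$ so close to $1$ that this is at most $1/2$. By diagonal dominance, there is a unique $U=\sum_t\gamma_t\psi_t$ that equals $-1/H$ at those $z_t$ that are poles of $G$ and vanishes at those that are zeros of $G$. Its coefficients satisfy $|\gamma_t|\leq2/h_*$, so
\begin{align}
\|U\|_2\leq8\sqrt{b^2-1}/h_*.\notag
\end{align}
By uniqueness and conjugate symmetry, $U$ is real-rational. In view of (\ref{eq:N}), a rational $b$ close enough to $1$, depending only on the link, ensures that
\begin{align}
\sum_i\|F_iWU+N_i\|_2^2<1. \label{eq:small}
\end{align}

Put $S=1+HU$ and $\Psi=U/(GS)$. Since $G$ has relative degree one and $S(\infty)=1$, $\Psi$ is proper. Moreover, $1-H\Psi G=1/S$, so $S$ and $U$ agree with (\ref{eq:SU}). The interpolation conditions make $S$, $\Psi S=U/G$ and $GHS$ stable. The series connection of the mean link and the plant is stabilizable and detectable, since $H$ does not vanish at an unstable pole of $G$. With a minimal realization of $\Psi$, the mean loop is therefore internally stable. Lemma~\ref{lm:sg} and (\ref{eq:small}) give the assertion.
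\end{proof}

\section{Output-Feedback Controller Synthesis}
\label{sc:syn}

\subsection{Synthesis Problem}

Following the terminology of \cite{Koning}, we call a plant \emph{compensatable} over a link if some controller (\ref{eq:ctrl}) makes the closed loop stable. The problem is to decide compensatability for given rational $A$, $B$ and $C$. The link and the configuration are fixed and are not part of the input.

We reduce from the satisfiability of Boolean formulas in conjunctive normal form with three distinct variables in each clause. This problem, 3-SAT, is NP-complete \cite{GJ}.

\subsection{The Plant Associated with a Formula}

Fix a transmitting link ${\cal L}_+$ and a random link ${\cal L}_-$. Take $b,c_*,\ell$ from Lemma~\ref{lm:siso} for ${\cal L}_+$. Then take $\kappa$ and $K$ from Theorems~\ref{th:growth} and \ref{th:rank} for ${\cal L}_-$ and this $b$. For $t=1,\ldots,K$, let $\alpha_t$ be the root of $D(z;b,c_*+t\ell/K)$ in the upper half-plane, and take the corresponding $\delta$ from Theorem~\ref{th:rank}. None of these constants depends on the formula.

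Let a formula with $n_{\rm v}$ variables and $n_{\rm c}\geq1$ clauses be given. The plant has $m=(2n_{\rm v}+1)K$ inputs, divided into \emph{bundles} of $K$ inputs. There is one bundle for each of the $2n_{\rm v}$ literals, and one more, called the \emph{hub}. If input $l$ is the $t$th member of its bundle, put
\begin{align}
f_l(z)=z^{-1}/D(z;b,c_*+t\ell/K).
\end{align}

A \emph{cell} is a pair $({\cal A},{\cal I})$ of disjoint sets of inputs. The inputs in ${\cal A}$ will actuate an unstable mode, and those in ${\cal I}$ will interfere with its measurement. We use all cells of the following two kinds.
\begin{enumerate}
\item \emph{Variable cells:} ${\cal A}=\{l,l'\}$ and ${\cal I}=\{l_0\}$, where $l$ and $l'$ lie in the bundles of a variable and of its negation, respectively, and $l_0$ lies in the hub.
\item \emph{Clause cells:} ${\cal A}=\{l_0\}$ and ${\cal I}=\{l_1,l_2,l_3\}$, where $l_0$ lies in the hub and $l_1,l_2,l_3$ lie in the respective bundles of the three literals of a clause.
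\end{enumerate}
Number the cells as $({\cal A}_j,{\cal I}_j)$, $j=1,\ldots,R$, where $R=n_{\rm v}K^3+n_{\rm c}K^4$. Define $a$ and $D_j$ as in Lemma~\ref{lm:siso}, and put
\begin{align}
\phi=\prod_{j=1}^RD_j,\qquad L=L_0R^{2\kappa+4}.
\end{align}
The positive integer $L_0$ depends only on the two links and is fixed in the proof below.

With $v^l$ denoting the $l$th input, the plant has the internal signals
\begin{align}
\pi^l=f_lv^l,\qquad \nu^j=D_j^{-1}\sum_{l\in{\cal A}_j}\pi^l \label{eq:int}
\end{align}
and the measured outputs
\begin{align}
y^l&=\phi\,\pi^l &&(1\leq l\leq m),\notag\\
y^{j,l}&=(\phi/D_j)(\nu^j+L\pi^l) &&(1\leq j\leq R,\ l\in{\cal I}_j). \label{eq:out}
\end{align}
To obtain $(A,B,C)$, realize each $f_l$ and each $D_j^{-1}$ once, by its second-order recursion. For each output, realize $\phi$ or $\phi/D_j$ as its own cascade of factors $D_i$, each storing its last two inputs. Since $f_l$ is strictly proper, all signals in (\ref{eq:int}) and (\ref{eq:out}) are linear functions of the state.

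The state dimension is $O(mR+R^2)$. Each $D_i$ and $D_j^{-1}$ has feedthrough one, so the interconnection creates no products of coefficients. Every entry of $A$, $B$ and $C$ is, up to sign, $0$, $1$, $L$ or a coefficient of one of the quadratics. All numerators and denominators are thus bounded by a polynomial in $R$.

\subsection{Hardness of Synthesis}

We can now state the main result.

\begin{theorem}
\label{th:main}
Let ${\cal L}_+$ and ${\cal L}_-$ be fixed links satisfying Assumptions~\ref{as:iid} and \ref{as:stable}, with ${\cal L}_+$ transmitting and ${\cal L}_-$ random. From a 3-SAT formula, one can compute in polynomial time a plant (\ref{eq:plant}) whose entries are rational, with polynomially bounded numerators and denominators, such that the following hold in both the shared and the separate configuration.
\begin{enumerate}
\item If the formula is satisfiable, the plant is compensatable over ${\cal L}_+$.
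\item If the formula is unsatisfiable, the plant is not compensatable over ${\cal L}_-$; that is, no LTI controller (\ref{eq:ctrl}) of any order stabilizes it.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the plant constructed above.

\medskip
\emph{Assertion 1.}
Take a satisfying assignment. Order the inputs so that the bundles of the true literals come first, then the hub, and then the bundles of the false literals. Call the last member of ${\cal A}_j$ the \emph{owner} of cell $j$.

Some member $l(j)$ of ${\cal I}_j$ precedes the owner. For a variable cell, this holds because the owner belongs to a false literal and ${\cal I}_j$ lies in the hub. For a clause cell, it holds because the owner lies in the hub and the clause contains a true literal.

Let $J_l$ be the set of cells owned by input $l$. If $J_l$ is empty, put $\tilde y^l=y^l$. Otherwise, since the $D_j$ are pairwise coprime, there are polynomials $\rho_j$ in $z^{-1}$ with
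\begin{align}
\sum_{j\in J_l}\rho_jD_j^{-2}=\prod_{j\in J_l}D_j^{-2}.\notag
\end{align}
In that case, put $\tilde y^l=\sum_{j\in J_l}\rho_jy^{j,l(j)}$. The controller will compute $u^l$ from $\tilde y^l$ alone.

Collect in block $l$ the states of $f_l$, of $D_j^{-1}$ for $j\in J_l$, and of the filters that produce $y^l$ and $\tilde y^l$. This block is driven only by $v^l$ and by earlier blocks. With the earlier blocks at zero, $y^{j,l(j)}=\phi D_j^{-2}\pi^l$ for $j\in J_l$. Hence
\begin{align}
\tilde y^l=\phi\Big(\prod_{j\in J_l}D_j^{-2}\Big)f_lv^l,\notag
\end{align}
which has the form (\ref{eq:siso}) with $J=J_l$. The nonzero eigenvalues of the block are simple, and each is a pole of this transfer function. The block is therefore stabilizable and detectable. Close its loop with the controller of Lemma~\ref{lm:siso}, and add to the block the states of that controller and of the $l$th component of the link. Place the filters of the unused outputs $y^{j,l}$ in a final block, which is nilpotent.

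The closed-loop matrix is now block lower triangular, with square-integrable entries and stable diagonal blocks. Rescaling the blocks makes the off-diagonal entries arbitrarily small in the second moment. It leaves the spectral radius of the second-moment map unchanged. By continuity, this spectral radius equals that of the block-diagonal system, which is less than one. The argument applies to both configurations.

\medskip
\emph{Assertion 2.}
Suppose that some controller stabilizes the plant over ${\cal L}_-$, and define $s_l,\sigma_l,Y$ by (\ref{eq:sY}). We construct a satisfying assignment in four steps.

(Step 1)
The mean loop is internally stable, and $\pi^l$ is a linear function of its state. Hence $Wf_le_l^TS$ is stable, and so is $f_le_l^TS$. If $l$ is the $t$th member of its bundle, this gives $e_l^TS(\alpha_t)=0$. By Theorem~\ref{th:rank}, for every bundle and every subspace of dimension at most three, the bundle contains an input $l$ such that $\sigma_l$ has distance at least $\delta$ from the subspace.

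(Step 2)
Fix a cell $j$ and a root $z_j$ of $D_j$. Put $\omega=\sum_{l\in{\cal A}_j}f_le_l^T$, so that $\nu^j=D_j^{-1}\omega v$. In the mean loop, a disturbance added to the measurement reaches $v$ through $Q=HS\Psi$, and $S=I+QG$. Since $\nu^j$ is a linear function of the state, both
\begin{align}
\Omega=D_j^{-1}\omega S\quad\text{and}\quad V=D_j^{-1}\omega Q\notag
\end{align}
are stable. They are related by $\Omega=D_j^{-1}\omega+VG$.

For $l\in{\cal I}_j$, the row of $G$ that belongs to $y^{j,l}$ is
\begin{align}
(\phi/D_j)(D_j^{-1}\omega+Lf_le_l^T).\notag
\end{align}
Every other row of $G$ is analytic at $z_j$ and vanishes there, because its output filter contains the factor $D_j$. Let $\lambda_l$ be $\phi/D_j$ times the entry of $V$ that belongs to $y^{j,l}$. Then
\begin{align}
\Omega=\Big(1+\sum_{l\in{\cal I}_j}\lambda_l\Big)D_j^{-1}\omega+L\sum_{l\in{\cal I}_j}\lambda_lf_le_l^T+\Omega_0,\notag
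\end{align}
where $\Omega_0$ is analytic at $z_j$ and $\Omega_0(z_j)=0$. The functions $\Omega$, $\lambda_l$ and $f_l$ are analytic at $z_j$, and $\omega(z_j)\neq0$. Therefore
\begin{align}
&\sum_{l\in{\cal I}_j}\lambda_l(z_j)=-1, \label{eq:sum}\\
&\Omega(z_j)=\mu\,\omega(z_j)+L\sum_{l\in{\cal I}_j}\lambda_l(z_j)f_l(z_j)e_l^T \label{eq:value}
\end{align}
for some complex number $\mu$.

(Step 3)
Call cell $j$ \emph{separated} if ${\cal I}_j$ can be ordered so that each of its vectors $\sigma_l$ has distance at least $\delta$ from the span of the vectors of ${\cal A}_j$ and of the earlier members of ${\cal I}_j$. We show that, for a suitable $L_0$, every separated cell satisfies
\begin{align}
\max_{l\in{\cal A}_j}s_l\geq2\min_{l\in{\cal I}_j}s_l. \label{eq:amp}
\end{align}
To this end, we estimate $\Theta=\|\Omega(z_j)\Sigma^{1/2}\|$ from both sides.

Let $r=(1+a)/2$, so that $r-1=(b-1)/(2R^2)$. On the circle $|z|=r$,
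\begin{align}
|D_j(z)|\geq(r-1)^2/4,\quad |f_l(z)|\leq8/(b-1)^2.\notag
\end{align}
On the same circle, (\ref{eq:row}) and (\ref{eq:growth}) give $\|e_l^TS(z)\Sigma^{1/2}\|\leq c_0(r-1)^{-\kappa}s_l$. Since $\Omega$ is stable and $|z_j|=a>r$, the maximum principle yields
\begin{align}
\Theta\leq c_1R^{2\kappa+4}\max_{l\in{\cal A}_j}s_l, \label{eq:upper}
\end{align}
where $c_1$ depends only on the two links.

By (\ref{eq:value}), $\Omega(z_j)\Sigma^{1/2}$ is a linear combination of the $\sigma_l^T$ with $l\in{\cal A}_j\cup{\cal I}_j$. The coefficient for $l\in{\cal I}_j$ is $L\lambda_l(z_j)f_l(z_j)s_l$. Denote these at most three coefficients by $\beta_1,\beta_2,\beta_3$ in the given order, taking missing ones as zero. The distance of a real vector from a real subspace is unchanged by complexification. Hence separation gives
\begin{align}
&\delta|\beta_3|\leq\Theta,\quad \delta|\beta_2|\leq\Theta+|\beta_3|,\notag\\
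&\delta|\beta_1|\leq\Theta+|\beta_2|+|\beta_3|,\notag
\end{align}
and so $\max_i|\beta_i|\leq4\Theta/\delta^3$. By (\ref{eq:sum}), some $|\lambda_l(z_j)|$ is at least $1/3$. Also $|f_l(z_j)|\geq1/16$, since $1<a<b\leq2$. Consequently,
\begin{align}
\Theta\geq\frac{\delta^3L}{192}\min_{l\in{\cal I}_j}s_l. \label{eq:lower}
\end{align}
Fix an integer $L_0\geq384c_1/\delta^3$. Then (\ref{eq:upper}) and (\ref{eq:lower}) imply (\ref{eq:amp}).

(Step 4)
Let $s_*>0$ be the smallest noise level in the hub. For a variable, take inputs $l$ and $l'$ of smallest noise level in the bundles of its two literals. By Step~1, the hub contains an input $l_0$ for which the cell $(\{l,l'\},\{l_0\})$ is separated. By (\ref{eq:amp}), $\max\{s_l,s_{l'}\}\geq2s_*$. Thus, in at least one of the two bundles, all noise levels are at least $2s_*$. Choose such a bundle and declare its literal false. Doing this for every variable defines an assignment.

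Suppose that some clause has three false literals. Take $l_0$ in the hub with $s_{l_0}=s_*$. Applying Step~1 three times, choose $l_1,l_2,l_3$ in the bundles of these literals so that each $\sigma_{l_i}$ has distance at least $\delta$ from the span of $\sigma_{l_0},\ldots,\sigma_{l_{i-1}}$. The cell $(\{l_0\},\{l_1,l_2,l_3\})$ is then separated, and (\ref{eq:amp}) gives
\begin{align}
s_*\geq2\min\{s_{l_1},s_{l_2},s_{l_3}\}\geq4s_*.\notag
\end{align}
This is impossible, so the assignment satisfies every clause.
\end{proof}

To state the consequences, let $q^*$ be the supremum of the loss probabilities $q\in(0,1)$ at which a plant is compensatable over (\ref{eq:zero}), with $q^*=0$ if there are none. For the $H_2$ problem, add a disturbance $w_k$ to the state equation in (\ref{eq:plant}) and take $x_k$ as the performance output. Let $\gamma^*$ be the infimum, over stabilizing controllers (\ref{eq:ctrl}), of the closed-loop $H_2$ norm defined in \cite{HOH}, with $\gamma^*=\infty$ if there are none.

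\begin{corollary}
The following hold in both configurations.
\begin{enumerate}
\item For every fixed link that is transmitting and random, deciding compensatability is strongly NP-hard. This includes each of (\ref{eq:zero})--(\ref{eq:delay}).
\item For every such link, deciding whether $\gamma^*<\infty$ is NP-hard. Hence $\gamma^*$ cannot be approximated within any finite factor in polynomial time unless P${}={}$NP.
\item For every fixed $\epsilon\in(0,1/2)$, it is NP-hard to distinguish plants with $q^*\geq1-\epsilon$ from plants with $q^*\leq\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first assertion, take ${\cal L}_+={\cal L}_-$ in Theorem~\ref{th:main}. The second follows because a stable closed loop has a finite $H_2$ norm \cite[Theorem~2]{HOH}.

For the third, let ${\cal L}_+$ and ${\cal L}_-$ be (\ref{eq:zero}) with $q=1-\epsilon$ and $q=\epsilon$, respectively. It remains to show that compensatability at $q$ implies compensatability at every $q'\in(0,q)$. For (\ref{eq:zero}), $H=1-q$ and $M_1=\sqrt{q/(1-q)}\,(S-I)$. If $q$ is replaced by $q'$ and the controller output is multiplied by $(1-q)/(1-q')$, the mean loop is unchanged and $M_1$ is scaled by a factor less than one. Lemma~\ref{lm:sg} then applies.
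\end{proof}

The two conditions on the link exclude only trivial cases. If a link is not transmitting, the mean loop is open, and a plant is compensatable exactly when $A$ is Schur stable. If it is not random, then $M_i=N_iI$, and Lemma~\ref{lm:sg} with (\ref{eq:N}) reduces the problem to deterministic stabilization.

The controller in the proof of Assertion~1 has order $O(mR)$. After appending that many isolated stable states to the plant, the hardness therefore also holds for controllers of the plant order, as in \cite{Koning}.

The difficulty disappears for these plants if the state is measured. The controller can then form $(\phi/D_j)\nu^j$ without interference, and the proof of Assertion~1 works with an arbitrary assignment, whether or not the formula is satisfiable.

\section{Numerical Example}
\label{sc:exam}

The following example shows why the shared configuration requires Theorem~\ref{th:rank}. Consider a minimal realization of
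\begin{align}
G(z)={\rm diag}\Big(\frac{z-1.11}{z(z-1.1)},\ \frac{z+1.11}{z(z+1.1)}\Big)\notag
\end{align}
over the link (\ref{eq:zero}).

In the separate configuration, the first diagonal entry of (\ref{eq:sg}) requires $q\|S_{11}\|_2^2<1$. Internal stability forces $S_{11}(1.1)=0$ and $S_{11}(1.11)=S_{11}(\infty)=1$. The stable function $S_{11}(z)(1.1z-1)/(z-1.1)$ has the same norm as $S_{11}$. It equals $1.1$ at infinity and $22.1$ at $z=1.11$. By the Cauchy--Schwarz inequality,
\begin{align}
\|S_{11}\|_2^2\geq1.1^2+(1.11^2-1)\cdot21^2>103.\notag
\end{align}
Hence $q^*<0.01$.

In the shared configuration, let the controller send the same command to both inputs. The two outputs then have no common unstable zero. A combination of them with coefficients polynomial in $z^{-1}$ has the transfer function $z^{-1}/(1-1.21z^{-2})$. For this scalar plant, the sensitivity
\begin{align}
S(z)=\frac{1-1.21z^{-2}}{1-z^{-2}/1.21}\notag
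\end{align}
is achievable, and $\|S\|_2^2=1.21^2$. Hence $q^*\geq1.21^{-2}>0.68$.

Correlating the inputs thus raises the tolerable loss rate from below $1\%$ to above $68\%$, although the plant is decoupled. The bundles in Section~\ref{sc:syn} prevent a controller from escaping the cell constraints in this way.

\section{Conclusions}
\label{sc:concl}

We showed that second-moment stabilization of deterministic multivariable plants by LTI output feedback is strongly NP-hard over every stable link of the form (\ref{eq:link}) that is transmitting and random. Unless P${}={}$NP, the exact state-feedback synthesis of \cite{HOH} therefore has no polynomial-time counterpart for output feedback, even when the randomness is a single Bernoulli variable. The result concerns the worst case over plants with many inputs and outputs. It does not cover a fixed number of inputs, time-varying or nonlinear controllers, or the sampled-data model with unbounded delays in \cite{HosoeNCS}.

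\end{document}
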